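# From Waves to Filters: When Linear Masked Autoencoders Learn Local Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Bisulco, Ramesh, Balestriero and Chaudhari solved the linear masked autoencoder (MAE) and argued that larger masking ratios and patches give features of wider spatial extent. We show how far this principle holds for the exact minimizers of their objective on large stationary images. We assume nonnegative, exponentially decaying correlations with cubic symmetry and a positive spectrum, which includes Ising ferromagnets above the critical temperature.

For large patch size $p$, there is a sharp threshold at masking ratio $m=\lambda_\nu\xi/p$. Here $\xi$ is an explicit correlation length, and $\lambda_\nu$ depends only on the dimension $\nu$, with $\lambda_1=0$, $\lambda_2\approx2.94$ and $\lambda_3\approx4.33$. Below the threshold, no bounded number of latents per patch gives a Jacobian with a summable envelope. Above it, and up to a data-dependent constant $m_0$, one latent per patch gives a convolution with an exponentially decaying filter at each patch corner. As $m\to0$ and $mp\to\infty$, this filter has length $2\xi/m$, which decreases with masking and does not depend on patch size. For the Ising chain and for separable Ising images, we cover all masking ratios.

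## 1. Introduction

Masked autoencoders [2] learn by filling in hidden patches, and their features depend on how many patches are hidden and how large they are. Bisulco et al. [1] studied this dependence in a linear model whose minimizers they found in closed form. Fitting exponentials to its Jacobian, they found that increasing either hyperparameter widens the features. On an Ising chain, they also observed that the encoder concentrates at patch boundaries.

The closed form is a theorem, but these spatial conclusions rest on experiments with small inputs. On a large image, it is not even clear that the Jacobian has an exponential tail.

Our main finding is that *masking is what makes local features possible in a linear autoencoder with a bottleneck*. On stationary data, an unmasked autoencoder learns waves that fill the image. Masking binds these waves to the patch grid, provided it is strong enough. Our contributions are as follows.

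1. **An example on the Ising chain of [1].** Without a bottleneck, the range of the Jacobian grows with $m$ but stays below the decay length of the data. With one latent per patch and large patches, the features instead shrink as $m$ grows.
2. **A lower bound on masking.** Under the assumptions above, with large patches and boundedly many latents per patch, a summable Jacobian envelope requires $m\ge(\lambda_\nu-o(1))\xi/p$.
3. **Sharpness.** One latent per patch attains this bound. The optimal fully connected MAE is then a convolution, and we find its filter in the limit $m\to0$, $mp\to\infty$.

## 2. Linear Masked Autoencoders on Stationary Data

Pixels are the points of $(\mathbb Z+\frac12)^\nu$. Let $Q$ be the set of pixels in $(0,p)^\nu$. The patches are the sets $Q+pn$ for $n\in\mathbb Z^\nu$, so their corners form $p\mathbb Z^\nu$. Pixels $x$ and $y$ have mean zero and covariance $c(x-y)$.

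**Assumption 1.** The function $c$ is nonnegative, decays exponentially, and is invariant under permutations and sign changes of coordinates. Moreover $c(1,0,\dots,0)>0$, and the spectrum $S(\omega)=\sum_tc(t)e^{i\omega\cdot t}$ is strictly positive.

This holds for the two-point function of the zero-field nearest-neighbor Ising ferromagnet at every finite temperature above the critical one. Positivity is Griffiths' inequality, and exponential decay is proved in [18]. The spectrum is positive because, given either sublattice, the other spins are independent with variance bounded below.

An image is a torus of side $pL$, with $N=L^\nu$ patches and $d=p^\nu N$ pixels. Its covariance $\Sigma$ is the periodization of $c$. A mask $R$ hides each patch independently with probability $m\in[0,1)$. As in [1], the encoder $A\in\mathbb R^{d\times k}$ and decoder $B\in\mathbb R^{k\times d}$ minimize $\mathbb E\|X-(R\odot X)AB\|^2$, where the image $X$ is a row vector. Write

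$$D=\operatorname{blkdiag}_p\Sigma,\qquad V=(1-m)\Sigma+mD,\qquad M=\Sigma V^{-1}\Sigma .$$

Up to an additive constant, the loss is $(1-m)\|V^{1/2}AB-V^{-1/2}\Sigma\|_F^2$. The optimal Jacobians $W=AB$ are therefore

$$W=V^{-1}\Sigma P,\tag{1}$$

where $P$ projects onto $k$ leading eigenvectors of $M$ [1, Theorem 1]. We take $k=\lfloor rN\rfloor$, so that $r\in(0,p^\nu)$ is the number of latents per patch. We always let $L\to\infty$ first.

### 2.1 Characterizing locality

Following [1], we measure the average Jacobian magnitude at each displacement:

$$\Pi_L(t)=\frac1d\sum_x|W_{x,x+t}|,\qquad t\in(-pL/2,pL/2]^\nu .$$

- The MAE is **delocalized** if no sequence of minimizers with $L\to\infty$ has all its $\Pi_L$ bounded by one summable function. This excludes even the envelope $C(1+|t|)^{-\nu-\varepsilon}$.
- It is **localized** if, for large $L$, the optimal $W$ is unique and $|W_{x,x+t}|\le Ce^{-|t|/C}$ with $C$ independent of $L$.
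- A localized MAE with $r=1$ is **convolutional** if the patch translates of one real vector $w_L$ form an orthonormal basis of the range of $P$. We require that $w_L$ be cubically symmetric about the corner $0$, decay exponentially uniformly in $L$, and converge pointwise to a filter $w$.

In the last case, we can take the decoder rows to be the translates of $w_L$ and the encoder columns to be those of $V^{-1}\Sigma w_L$. We write $\phi_b$ for the $\ell^2$ unit vector proportional to $e^{-b|x|_1}$.

All our operators commute with patch translations. They therefore act on each space

$$\mathcal H_\theta=\{f:f(x+pn)=e^{in\cdot\theta}f(x)\}\cong\mathbb C^Q,\qquad\theta\in(\mathbb R/2\pi\mathbb Z)^\nu .$$

Let $\mu_1(\theta)\ge\mu_2(\theta)\ge\cdots$ be the eigenvalues of the infinite-lattice operator $M$ on $\mathcal H_\theta$. Locality is governed by whether a gap separates the ranges of $\mu_r$ and $\mu_{r+1}$ (Lemma 1).

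### 2.2 What does an MAE learn from the Ising chain?

Let $\nu=1$ and $c(t)=\rho^{|t|}$, where $\rho=\tanh J\in(0,1)$. Put $\eta=\frac{1-\rho}{1+\rho}=e^{-2J}$ and $\gamma=\frac\rho{1-\rho^2}$.

**Theorem 1.** *Let $p\ge2$ and $0<m<1$.*

*(a) If $k=d$, the limiting profile $\Pi=\lim_L\Pi_L$ satisfies $\limsup_{|t|\to\infty}|t|^{-1}\log\Pi(t)=-1/\Lambda_m$, where*

$$\cosh\frac p{\Lambda_m}=\frac{1-(1-m)^2\rho^2+m^2\rho^{2p}}{2m\rho^p}.$$

*As $m$ goes from $0$ to $1$, the range $\Lambda_m$ increases from $0$ to $1/\log(1/\rho)$.*

*(b) For $0<r<p$, the MAE is localized if $r$ is an integer and delocalized otherwise. The unmasked autoencoder is delocalized for all such $r$.*

*(c) Fix $m$, take $r=1$, and let $p\to\infty$. The MAE is eventually convolutional, with $\|w-\phi_b\|\to0$ for*

$$b=\log(1+me^{-2J}).$$

*The encoder filter tends to $\phi_b$ with its two boundary pixels $\pm\frac12$ multiplied by $1+m\gamma\eta/h$, where $h=\eta-\gamma m^2\eta^2/(1+m\eta)>0$.*

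Part (c) proves, for large patches, the boundary effect observed in [1]. It also shows that the feature length $1/b$ decreases over the whole range of masking ratios.

> **Section Summary**
> 1. Without a bottleneck, masking extends the range on the Ising chain, but only up to the decay length of the data.
> 2. With an integer number $r<p$ of latents per patch, any positive masking ratio replaces a non-summable tail by an exponential one.

## 3. Understanding Locality in Higher Dimensions

For images, an arbitrarily small masking ratio is no longer enough. Define

$$c_1=\sum_t|t_1|c(t),\qquad c_2=\sum_tt_1^2c(t),\qquad\xi=\frac{c_2}{2c_1},\qquad\lambda=\frac{mp}\xi .$$

For $\lambda\ge0$, let $a\ge0$ and $\beta\le\pi^2$ solve

$$2a\tanh(a/2)=\lambda=2\sqrt\beta\cot(\sqrt\beta/2),\tag{2}$$

where the right side is continued analytically to $\beta\le0$. Let $\lambda_\nu$ be the zero of

$$\Gamma_\nu(\lambda)=\pi^2-\nu\beta-(\nu-1)a^2,$$

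which is unique by Lemma 3. Then $\lambda_1=0$, and numerically $\lambda_2\approx2.94$ and $\lambda_3\approx4.33$.

**Theorem 2.** *Let $c$ satisfy Assumption 1. For every $\varepsilon>0$ and integer $r_0\ge1$, there are $p_0$ and $m_0>0$ such that the following hold for $p\ge p_0$.*

*(a) If $mp/\xi\le\lambda_\nu-\varepsilon$, the MAE is delocalized for every real $r\in(0,r_0]$.*

*(b) If $mp/\xi\ge\lambda_\nu+\varepsilon$ and $m\le m_0$, the MAE with $r=1$ is localized and convolutional.*

*(c) As $m\to0$ and $mp\to\infty$, the encoder and decoder filters in (b) can be chosen at $\ell^2$ distance $o(1)$ from*

$$\phi_{m/2\xi}(x)\propto\exp\!\Big(-\frac{m|x|_1}{2\xi}\Big).$$

In particular, the infimum of the masking ratios at which some $r\le r_0$ is localized equals $(\lambda_\nu+o(1))\xi/p$. For the two-dimensional product of Ising covariances, we can remove the restriction on $m$.

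**Theorem 3.** *Let $\nu=2$ and $c(t)=(\tanh J)^{|t_1|+|t_2|}$ with $J>0$, so that $\xi=e^{2J}/2$. For every $\varepsilon>0$ and all large $p$, the MAE with $r=1$ is localized and convolutional whenever $(\lambda_2+\varepsilon)\xi/p\le m<1$.*

**Where the threshold comes from.** Let $\Delta=\Sigma-D$ be the covariance across patches. Since $\Sigma=V+m\Delta$,

$$M=\Sigma+m\Delta+m^2\Delta V^{-1}\Delta.\tag{3}$$

The first term rewards smooth features, and the second rewards mass on patch boundaries. Lemma 2 shows that the top of the spectrum is described by the Kronig–Penney form

$$\int_{(0,1)^\nu}|\nabla f|^2-\lambda\sum_{i=1}^\nu\int_{x_i=0}|f|^2,\qquad f(x+n)=e^{in\cdot\theta}f(x).\tag{4}$$

We denote its eigenvalues by $E_1(\theta)\le E_2(\theta)\le\cdots$. The first gap opens at $\lambda_\nu$ (Lemma 3). Below that value, every two consecutive bands overlap (Lemma 4).

**Remark.** The filter cannot be centered on a patch instead. For even $L$, any filter whose translates span the range of $P$ has nonzero components at $\theta=0$ and $\theta=(\pi,0,\dots,0)$, proportional to those of $w_L$. Reflection through the center of $Q$ multiplies these by $+1$ and $-1$. So the filter is neither even nor odd about that center.

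> **Section Summary**
> 1. Under Assumption 1 and for large patches, the onset of locality depends on the data only through $\xi$.
> 2. For $1/p\ll m\ll1$ and one latent per patch, the features sit at patch corners and have length $2\xi/m$.

## 4. From theory to practice: How much masking is enough?

**How should masking scale with patch size?** In our setting, local image features first appear at $m\approx2.94\,\xi/p$. The best masking ratio in the CIFAR-10 experiments of [1] also falls as patches grow, although our theorems say nothing about downstream accuracy.

**Does an exponential fit measure the range?** Not in the delocalized phase, where no exponential envelope survives as the image grows. This does not contradict the finite-size measurements of [1]. It shows that they cannot be extended to a general law.

**What is not covered?** We study exact population minimizers of a linear objective that scores every pixel. We do not treat deep networks, losses restricted to hidden patches, or power-law correlations. We do not know whether Theorem 2(b) holds for all $m<1$ under Assumption 1 alone.

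## 5. Related Work

The closest work is [1], which extends the analysis of linear autoencoders in [3] and supplies our model, formula (1), and the Ising example. Later work studies masked regression [5], linear autoencoders with coordinate masks [6], and recovery of a planted feature under heterogeneous noise [4]. We know of no earlier locality threshold for MAEs.

A second line of work asks why local filters emerge. Unconstrained principal component filter banks use ideal frequency cutoffs [9]. Ingrosso and Goldt [7] and Lufkin et al. [8] obtain localized filters from nonlinear networks and non-Gaussian inputs. Here a linear network and second-order statistics suffice, because the mask supplies a grid.

Our tools come from band theory. The one-dimensional form (4) is due to Kronig and Penney [10]. The passage from a gap to decaying basis functions follows Kohn [12] and des Cloizeaux [13], and the parity argument in the Remark follows [12, 14]. It is classical that weak periodic potentials open gaps more readily in one dimension than in several; see [15] for separable models and [16] for discrete ones. Continuing level curves to complex infinity, as we do in Lemma 4, is an idea from the theory of Fermi curves [17].

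## 6. Conclusion

The principle that more masking gives wider features is correct for the Ising chain without a bottleneck, but it can fail once a bottleneck is present. For a broad class of stationary images with large patches, masking must first pass a sharp threshold before a bounded number of latents per patch can be local. With one latent per patch and $1/p\ll m\ll1$, further masking makes the features smaller. Whether nonlinear MAEs have a similar transition remains open.

## A. Linear MAEs: Locating the threshold

We prove Theorem 2 using the lemmas of Appendix C. Throughout the appendices,

$$\alpha=m/\xi,\qquad\kappa=\alpha+1/p=(1+\lambda)/p .$$

Given $b>0$, let $\psi$ be $\phi_b$ restricted to $|x|_\infty<p/2$ and renormalized. Its patch translates have disjoint supports, so $\psi^\theta=\sum_ne^{in\cdot\theta}\psi(\cdot-pn)$ is a unit vector of $\mathcal H_\theta$.

**Part (a).** If the claim fails, there is a sequence of MAEs that are not delocalized, with $p\to\infty$, $r\le r_0$ and $\lambda\to\lambda_\infty<\lambda_\nu$. By Lemma 2 and continuity in $\lambda$, for each $j$ and $\theta$,

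$$2p^2\big(S(0)-\mu_j(\theta)\big)/c_2\to E_j(\theta),$$

where $E_j$ is taken at $\lambda_\infty$. For each $j$, the left side is also bounded uniformly in $\theta$.

The level $s$ of Lemma 1(c) satisfies $\min\mu_{r_0+1}\le s\le\max\mu_1$, since $\mathcal N$ has mean in $(0,r_0]$. Along a subsequence, therefore, $2p^2(S(0)-s)/c_2$ converges to some $E$.

By (10), the spectrum of (4) consists of branches that are strictly monotone in $\theta_1\in[0,\pi]$, and only finitely many reach $E$. So $E$ is not an eigenvalue at some $\theta$. For large $p$, it follows that $s$ is not an eigenvalue of $M(\theta)$. Lemma 1(c) now shows that $r$ is an integer, which we may take to be constant. In the limit it gives $\max E_r\le E\le\min E_{r+1}$, contradicting Lemma 4.

**Part (b).** By Lemma 3, there is $g_0>0$ with $\Gamma_\nu(\lambda)\ge g_0(1+\lambda)^2$ for all $\lambda\ge\lambda_\nu+\varepsilon$. Lemma 2 gives

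$$\tfrac2{c_2}(\min\mu_1-\max\mu_2)\ge g_0\kappa^2-C\kappa^{7/3}.$$

This is positive once $m_0$ and $1/p_0$ are small, so the MAE is localized.

Take $b=\alpha/2$. Extended as a constant on each pixel, $\psi$ is within $O(\kappa^{1/2})$ in $L^2$ of the normalized function $e^{-\alpha|x|_1/2}$ on $(-p/2,p/2)^\nu$. Indeed, before normalization they agree up to a factor $1+O(\alpha)$, apart from a boundary layer of relative mass $O(1/p)$. The eigenvector estimate of Lemma 2 therefore yields

$$\|P(\theta)\psi^\theta\|=\prod_i\Omega(\lambda,\theta_i)+O(\kappa^{1/6}),\tag{5}$$

with $\Omega$ as in Lemma 3. The product is bounded away from zero for $\lambda\ge\lambda_\nu+\varepsilon$. Hence Lemma 1(b) applies for small $\kappa$.

**Part (c).** Now $\kappa\to0$ and $\lambda\to\infty$, so (5) tends to $1$ uniformly in $\theta$. Thus $\|w-\psi\|\to0$, while $\|\psi-\phi_b\|\to0$ because $bp\to\infty$. The encoder filter is equally close, since $V^{-1}\Sigma=I+mV^{-1}\Delta=I+O(m)$. ∎

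## B. Calculations for the Ising model

On the chain, $K=\Sigma^{-1}$ is tridiagonal with symbol $\eta+2\gamma(1-\cos\omega)$. The operator $Y=K-D^{-1}$ acts as $\gamma\begin{pmatrix}\rho&-1\\-1&\rho\end{pmatrix}$ on each pair of adjacent pixels in different patches, and as zero elsewhere. Define orthonormal vectors $u_\pm\in\mathcal H_\theta$ by $u_\pm^*f=(f(\frac12)\pm f(-\frac12))/\sqrt2$, and put $U=(u_+,u_-)$. Then

$$Y=\gamma U\begin{pmatrix}\rho-1&0\\0&\rho+1\end{pmatrix}U^*,\qquad U^*DU=I+\rho^{p-1}\begin{pmatrix}\cos\theta&-i\sin\theta\\i\sin\theta&-\cos\theta\end{pmatrix}.$$

Since $KDK=K+Y+YDY$, the inverse $H=M^{-1}=KVK$ is

$$H=K+mUGU^*,\qquad G=\gamma\begin{pmatrix}-\eta(1-\rho^p\cos\theta)&i\rho^p\sin\theta\\-i\rho^p\sin\theta&\eta^{-1}(1-\rho^p\cos\theta)\end{pmatrix}.\tag{6}$$

**Proof of Theorem 1(a).** Here $W=(I+mYD)^{-1}$. The two $2\times2$ matrices above give

$$(1-\rho^2)\det(I+mYD)=1-(1-m)^2\rho^2+m^2\rho^{2p}-2m\rho^p\cos\theta .$$

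The stated expression for $\cosh(p/\Lambda_m)$ equals $[(1-\rho^2)/m+2\rho^2-m(\rho^2-\rho^{2p})]/(2\rho^p)$. It decreases in $m$ from $\infty$ to $\cosh(p\log\rho)>1$. The matrix $W(\theta)$ is rational in $e^{i\theta}$, and its poles in $\mathbb C\setminus\{0\}$ are exactly $e^{\pm p/\Lambda_m}$. The Cauchy–Hadamard formula gives the decay rate. ∎

**Proof of Theorem 1(b).** *Integer $r$.* Put $\omega=\pi r/p$ and $h_r=\eta+2\gamma(1-\cos\omega)$. We show that $h_r$ is never an eigenvalue of $H(\theta)$ when $m>0$.

Suppose $Hf=h_rf$. By (6), $(K-h_r)f$ vanishes at interior pixels. So on $Q$, the vector $f$ agrees with a combination $g$ of $\cos\omega x$ and $\sin\omega x$. Since $g(x+p)=(-1)^rg(x)$, we have $f=zg$ on $Q-p$, where $z=(-1)^re^{-i\theta}$. Consequently

$$((K-h_r)f)(\tfrac12)=\gamma(\bar z-1)f(-\tfrac12),\qquad((K-h_r)f)(-\tfrac12)=\gamma(z-1)f(\tfrac12).$$

That is, $(K-h_r)f=UTU^*f$ for a Hermitian matrix $T$ with diagonal $\gamma(\operatorname{Re}z-1,\,1-\operatorname{Re}z)$. The Hermitian matrix $T+mG$ has one negative and one positive diagonal entry, so it is invertible. Hence $U^*f=0$. Then $g$ vanishes at two adjacent pixels, and $f=0$.

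The number of eigenvalues below $h_r$ is therefore independent of $\theta$ and of $m>0$. Letting $m\to0$ at $\theta=\pi/2$ shows that it is $r$. Lemma 1(a) applies.

*Non-integer $r$.* By Lemma 1(c), it suffices to show that no $h$ is an eigenvalue of every $H(\theta)$. Otherwise the Laurent polynomial matrix $H(\theta)-h$ has a nonzero Laurent polynomial null vector. This gives a finitely supported $f\ne0$ with $Hf=hf$. Translate so that its first nonzero pixel $x_0$ lies in $Q$.

Put $y=Yf$ and $g=VKf=f+mDy$. Then $g$ is finitely supported and $Kg=hf$. Since $K$ is tridiagonal with nonzero off-diagonal entries, $g(x)=0$ for $x\le x_0$. On $Q-p$ this forces $y=0$. As $y(-\frac12)=-\gamma f(\frac12)$, we get $f(\frac12)=y(\frac12)=0$. Next,

$$0=g(\tfrac12)=m\rho^{p-1}y(p-\tfrac12),$$

so $y=0$ on $Q$. Then $g(x_0)=f(x_0)\ne0$, a contradiction.

*No masking.* If $m=0$, then $W$ projects onto the $k$ lowest frequencies, up to a tie between two of them. Thus

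$$\Pi_L(t)\ge\Big|\frac1d\sum_xW_{x,x+t}\Big|\to\frac{|\sin(\pi rt/p)|}{\pi|t|},$$

which is not summable. ∎

**Proof of Theorem 1(c).** Fix $m_0>0$. All $o(1)$ terms below are uniform in $\theta$ and $m\in[m_0,1]$ as $p\to\infty$. Put $G_\pm=\gamma\eta^{\pm1}u_\pm u_\pm^*$. By (6), $H=K-mG_++mG_-+o(1)$.

Take $e^b=1+m\eta$, and write $h=\eta-\delta$ with

$$\delta=2\gamma(\cosh b-1)=\frac{\gamma m^2\eta^2}{1+m\eta}.$$

Since $\gamma\eta=\rho/(1+\rho)^2\le\frac14$, we have $\delta\le\eta/4$. Direct substitution on the line gives

$$K\phi_b=h\phi_b+m\gamma\eta\,\mathbf 1_{\{\pm1/2\}}\phi_b.\tag{7}$$

Hence $(K-mG_+)\psi^\theta=h\psi^\theta+o(1)$. As $G_-\psi^\theta=0$, also $H\psi^\theta=h\psi^\theta+o(1)$.

Because $K\succeq\eta I$ and $G_+$ has rank one, the second-smallest eigenvalues of $K-mG_+$ and of $H$ are at least $\eta-o(1)$. Both therefore have smallest eigenvalue $h+o(1)$, and $\|P(\theta)\psi^\theta\|\to1$. Lemma 1(b) gives $w=\phi_b+o(1)$. The encoder filter is $KH^{-1}w=K\phi_b/h+o(1)$, which (7) evaluates. ∎

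**Proof of Theorem 3.** Theorem 2 covers $m\le m_0$. For $m\ge m_0$, keep the preceding one-dimensional notation, with tensor factors taken at $\theta_1$ and $\theta_2$. In two dimensions,

$$M^{-1}=(1-m)K^{\otimes2}+m(KDK)^{\otimes2}.$$

We have $KDK=K-G_++G_-+o(1)$, and $K-G_+\succeq0$ for large $p$ by the case $m=1$ above. Therefore

$$M^{-1}+o(1)\succeq(1-m)K^{\otimes2}+m(K-G_+)^{\otimes2}=(K-mG_+)^{\otimes2}+m(1-m)G_+^{\otimes2}.$$

So the second-smallest eigenvalue of $M^{-1}$ is at least $h\eta-o(1)$.

The Rayleigh quotient of $\psi^{\theta_1}\otimes\psi^{\theta_2}$ is $h^2+m(1-m)g^2+o(1)$, where

$$g=\gamma\eta(1-e^{-2b})\le\frac{2\gamma m\eta^2}{1+m\eta},\qquad g^2\le4\gamma\eta^2\delta\le\eta\delta .$$

It lies below $h\eta$ by at least $h\delta-\eta\delta/4-o(1)\ge\eta\delta/2-o(1)$. This gives a gap that is uniform in $\theta$, and shows that the trial vector is not orthogonal to the lowest eigenvector. Lemma 1(a,b) applies. ∎

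## C. Supporting lemmas

**Lemma 1.** *(a) If $r$ is an integer and $\min\mu_r>\max\mu_{r+1}$, the MAE is localized.*

*(b) Suppose also that $r=1$, and that the leading eigenprojector satisfies $P(\theta)\psi^\theta\ne0$ for all $\theta$. Then the MAE is convolutional, with $\|w-\psi\|^2\le2-2\min_\theta\|P(\theta)\psi^\theta\|$.*

*(c) If the MAE is not delocalized, there are $s\in\mathbb R$ and a continuous function $\mathcal N$ of mean $r$ such that*

$$\#\{j:\mu_j(\theta)>s\}\le\mathcal N(\theta)\le\#\{j:\mu_j(\theta)\ge s\}.$$

*If, in addition, $s$ is not an eigenvalue of $M(\theta)$ for some $\theta$, then $r$ is an integer and $\min\mu_r\ge s\ge\max\mu_{r+1}$.*

*Proof.* Functions on the torus decompose into the $\mathcal H_\theta$ with $\theta\in(2\pi/L)\mathbb Z^\nu$. The torus covariance acts by $\Sigma(\theta)$, which is analytic in a complex strip, and its patch block $D_L$ tends to $D$. Hence $V_L(\theta)\to V(\theta)$ and $M_L(\theta)\to M(\theta)$ uniformly in a strip.

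(a) The gap persists for large $L$, so $P_L$ is unique. Its blocks are Riesz projectors, analytic and uniformly bounded in a strip independent of $L$. The Fourier coefficients of $V_L^{-1}\Sigma P_L$ therefore decay exponentially, uniformly in $L$. The matrix $W$ is their periodization.

(b) The unit vector $P_L(\theta)\psi^\theta/\|P_L(\theta)\psi^\theta\|$ is periodic in $\theta$. For large $L$, it extends analytically and boundedly to a fixed strip. Let $w_L$ be its average over the grid of $\theta$. Then $w_L$ decays exponentially, converges, and has orthonormal translates spanning the range of $P_L$. Conjugation and the cubic symmetries commute with $P_L$ and fix $\psi$, so they fix $w_L$. By Parseval's identity, $\|w-\psi\|^2$ is the mean of $2-2\|P(\theta)\psi^\theta\|$.

(c) Take minimizers with a common summable envelope, and average each over patch translations to get $\overline W_L$. Its entries at displacement $t$ are at most $p^\nu\Pi_L(t)$ in magnitude. Extend them by zero to all $t$. Along a subsequence they converge pointwise. By dominated convergence, the continuous matrices $\overline W_L(\theta)$ converge uniformly. Hence

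$$\mathcal N_L(\theta)=\operatorname{Tr}\big[\Sigma(\theta)^{-1}V_L(\theta)\overline W_L(\theta)\big]$$

converges uniformly to a continuous $\mathcal N$.

By (1), at a grid point $\mathcal N_L(\theta)$ is the trace of the compression of $P_L$ to $\mathcal H_\theta$. So its grid mean is $k/N\to r$. Moreover $\mathbf 1_{M_L>s_L}\preceq P_L\preceq\mathbf 1_{M_L\ge s_L}$, where $s_L$ is the $k$-th eigenvalue. Passing to a subsequence with $s_L\to s$ gives the two inequalities.

Finally, if the analytic function $\det(M(\theta)-s)$ is not identically zero, then $\mathcal N$ is an integer on a dense set. By continuity $\mathcal N\equiv r$, and the claim follows. ∎

**Lemma 2.** *Under Assumption 1, for each $j$, all sufficiently small $\kappa$, and all $\theta$,*

$$\Big|\tfrac2{c_2}\big(S(0)-\mu_j(\theta)\big)-p^{-2}E_j(\theta)\Big|\le C_j\kappa^{7/3}.$$

*Suppose also that $E_2(\theta)-E_1(\theta)\ge g_0(1+\lambda)^2$. Then a leading unit eigenvector of $M(\theta)$, extended as a constant on each pixel, is within $C\kappa^{1/6}$ in $L^2$ of a unit ground state of (4) rescaled to $(0,p)^\nu$. The constants depend only on $c$, $j$ and $g_0$.*

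*Proof.* The waves $p^{-\nu/2}e^{i\omega\cdot x}$ with $\omega\in(\theta+2\pi\mathbb Z^\nu)/p$ form an orthonormal basis of $L^2((0,p)^\nu)$. Those with $\omega\in[-\pi,\pi)^\nu$ form one of $\mathcal H_\theta$. We use this to regard $\mathcal H_\theta$ as a subspace of $L^2$. For quasi-periodic $f$, put

$$\|f\|_*^2=\|\nabla f\|^2+\kappa^2\|f\|^2,\qquad\tau_i(y)=\int_{x_i=y}|f|^2,\qquad\mathcal B(f)=\sum_i\tau_i(0).$$

The form $\mathcal E(f)=\|\nabla f\|^2-\alpha\mathcal B(f)$ has eigenvalues $p^{-2}E_j(\theta)$. We compare it with $\mathcal A(f)=\frac2{c_2}\langle f,(S(0)-M)f\rangle$ on $\mathcal H_\theta$.

*Step 1: trace estimates.* The function $\tau_i$ is $p$-periodic and is at most its mean plus its total variation. So

$$\tau_i(y)\le p^{-1}\|f\|^2+2\|f\|\|\nabla f\|\le2\kappa^{-1}\|f\|_*^2.\tag{8}$$

For $|y|\le p$ we have $|\tau_i(y)^{1/2}-\tau_i(0)^{1/2}|\le|y|^{1/2}\|\nabla f\|$, and hence

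$$|\tau_i(y)-\tau_i(0)|\le C(|y|/\kappa)^{1/2}\|f\|_*^2.\tag{9}$$

Now let $f\in\mathcal H_\theta$. By Parseval's identity, $\tau_i(y)$ at a half-integer $y$ is also the sum of $|f|^2$ over the pixel layer $x_i=y$. By Cauchy–Schwarz in two frequency variables, the sum over the intersection of two perpendicular layers is at most

$$\|f\|_*^2\;p^{-2}\sum_{\omega_1,\omega_2}(\kappa^2+\omega_1^2+\omega_2^2)^{-1}\le C\log(2/\kappa)\|f\|_*^2 .$$

The last step uses that the frequency spacing is at most $2\pi\kappa$.

*Step 2: the cross-patch term.* For $x\in Q$,

$$(\Delta f)(x)=\sum_tc(t)\chi_t(x)f(x+t),\qquad\chi_t(x)=\mathbf 1\{x+t\notin Q\}.$$

The support of $\chi_t$ is the union, over $i$, of $\min(|t_i|,p)$ layers next to a face perpendicular to axis $i$. So (8) gives $\|\Delta f\|\le C\kappa^{-1/2}\|f\|_*$.

We turn $\sum_x\chi_t(x)\overline{f(x)}f(x+t)$ into $\sum_i|t_i|\tau_i(0)$ by four replacements. Each costs at most $C|t|_1^2\kappa^{-1/2}\|f\|_*^2$.

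1. Replace $f(x+t)$ by $f(x)$, using (8) and $\|f(\cdot+t)-f\|\le|t|\|\nabla f\|$.
2. Replace the union of layers by their sum, using the bound on intersections.
3. Move each layer to its face, using (9).
4. Replace $\min(|t_i|,p)$ by $|t_i|$, using (8). The two differ by at most $\kappa t_i^2$.

Summing against $c(t)$ gives $\langle f,\Delta f\rangle=c_1\mathcal B(f)+O(\kappa^{-1/2})\|f\|_*^2$. We also have $V\succeq(\min S)I$ and $m\le\xi\kappa$. Thus (3) yields

$$\mathcal A(f)=\mathcal T(f)-\alpha\mathcal B(f)+O(\kappa^{1/2})\|f\|_*^2,$$

where $\mathcal T$ has symbol $2(S(0)-S(\omega))/c_2$. By Assumption 1, this symbol equals $|\omega|^2+O(|\omega|^4)$ and is at least $|\omega|^2/C$ on $[-\pi,\pi]^\nu$.

*Step 3: removing high frequencies.* Split $f=f_<+f_>$ at $|\omega|=\kappa^{1/3}$. The first inequality in (8) gives $\mathcal B(f_>)\le C\kappa^{-1/3}\|f\|_*^2$. By Cauchy–Schwarz, $\alpha|\mathcal B(f)-\mathcal B(f_<)|\le C\kappa^{1/3}\|f\|_*^2$. Up to errors $O(\kappa^{1/3})\|f\|_*^2$, the forms $\mathcal A$ and $\mathcal E$ therefore equal

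$$\mathcal A_0(f)=\mathcal E(f_<)+\mathcal T(f_>),\qquad\mathcal E_0(f)=\mathcal E(f_<)+\|\nabla f_>\|^2 .$$

By (8), $\alpha\mathcal B(f)\le\frac12\|\nabla f\|^2+C\kappa^2\|f\|^2$. After adding a large enough multiple of $\kappa^2\|f\|^2$, both decoupled forms are thus at least $\|f\|_*^2/C$. By min–max, the errors change the shifted eigenvalues by a factor $1+O(\kappa^{1/3})$.

On low frequencies, $\mathcal A_0$ and $\mathcal E_0$ coincide. Testing on $j$ waves with $|\omega|\le C_j/p$ shows that their $j$-th eigenvalue there is $O_j(\kappa^2)$. On high frequencies, their eigenvalues are at least $\kappa^{2/3}/C$. For small $\kappa$ they therefore have the same $j$-th eigenvalue, which proves the first claim.

*Step 4: eigenvectors.* A unit ground state $f$ of $\mathcal A$ has $\|f\|_*\le C\kappa$, so $\|f_>\|\le C\kappa^{2/3}$. Step 3 gives

$$\mathcal E(f_<)-p^{-2}E_1\|f_<\|^2\le C\kappa^{7/3}.$$

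The gap of $\mathcal E$ is at least $g_0\kappa^2$, so $f$ is within $C\kappa^{1/6}$ of a unit ground state. Making $f$ constant on each pixel changes it by at most $C\|\nabla f\|\le C\kappa$, by the translation bound in Step 2 applied to real shifts. ∎

**The one-dimensional bands.** We use the following classical facts about (4) for $\nu=1$ [10; 11, Section III.2.3]. A number $z\in\mathbb C$ is an eigenvalue exactly when

$$F(z):=\cos\sqrt z-\frac{\lambda\sin\sqrt z}{2\sqrt z}=\cos\theta .$$

The ordered eigenvalues $e_j(\theta)$ are even and continuous. On $(0,\pi)$ they are analytic with nonzero derivative. Their ranges are $I_1=[-a^2,\beta_1]$ and $I_{j+1}=[j^2\pi^2,\beta_{j+1}]$, where $a$ and $\beta_1=\beta$ are given by (2). Whenever $\beta_j>0$,

$$\sqrt{\beta_j}=j\pi-\delta_j,\qquad\delta_j=2\arctan\frac\lambda{2\sqrt{\beta_j}}.$$

By separation of variables, the eigenvalues in dimension $\nu$ are

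$$e_{j_1}(\theta_1)+\dots+e_{j_\nu}(\theta_\nu).\tag{10}$$

**Lemma 3.** *We have $\min E_2-\max E_1=\Gamma_\nu(\lambda)$. This function is continuous and strictly increasing, with $\Gamma_\nu(0)=-(\nu-1)\pi^2$ and $\Gamma_\nu(\lambda)\sim\lambda^2/4$ as $\lambda\to\infty$.*

*For $\lambda>0$, let $\Omega(\lambda,\theta)$ be the absolute inner product of the one-dimensional ground state with $e^{-\lambda|x|/2}$, both normalized on $(-\frac12,\frac12)$. Then $\Omega$ is continuous and positive, and tends to $1$ uniformly in $\theta$ as $\lambda\to\infty$.*

*Proof.* The identity follows from (10), and it can be written $\Gamma_\nu=(\pi^2-\beta)-(\nu-1)|I_1|$. For $\lambda>0$, the ground state with $u_\theta(0)=1$ is

$$u_\theta(x)=\frac{\sin(q(1-x))+e^{i\theta}\sin(qx)}{\sin q},\qquad0\le x\le1,$$

where $q^2=e_1(\theta)<\pi^2$ and we take the limit if $q=0$. It satisfies $u_\theta(-x)=\overline{u_\theta(x)}$ and has positive real part for $|x|<\frac12$. So $\Omega$ is positive and continuous.

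On $[0,\frac12)$, the functions $u_0$ and $u_\pi$ are positive, with initial value $1$ and initial slope $-\lambda/2$. Since

$$(u_\pi'u_0-u_\pi u_0')'=-|I_1|u_\pi u_0\le0,$$

we get $u_\pi\le u_0$ there, and so $\|u_\pi\|\le\|u_0\|$. First-order perturbation gives $\partial_\lambda e_1(\theta)=-\|u_\theta\|^{-2}$. Thus $\beta=e_1(\pi)$ strictly decreases, while $|I_1|=e_1(\pi)-e_1(0)$ does not increase. Hence $\Gamma_\nu$ is strictly increasing.

As $\lambda\to\infty$, equation (2) shows that $a$ and $\sqrt{-\beta}$ are both $\lambda/2+o(1)$. The same then holds for $\sqrt{-e_1(\theta)}$, uniformly in $\theta$. Substitution in $\Gamma_\nu$ and $u_\theta$ gives both limits. ∎

**Lemma 4.** *If $\nu\ge2$ and $0\le\lambda<\lambda_\nu$, then $\max E_r>\min E_{r+1}$ for every integer $r\ge1$.*

*Proof.* *Step 1: the first one-dimensional gap is the widest.* Put $g_j=j^2\pi^2-\beta_j$. We claim $g_j\le g_1$, which is trivial for $\lambda=0$. For $\lambda>0$ and $\beta_j>0$,

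$$g_j=\Phi_\lambda(\delta_j),\qquad\Phi_\lambda(\delta)=\lambda\delta\cot(\delta/2)+\delta^2 .$$

On $(0,\pi)$, the inequality $\tan(\delta/2)\ge\delta/2$ gives

$$\big(\delta\cot(\delta/2)\big)'=\frac{\sin\delta-\delta}{1-\cos\delta}\ge-\frac\delta2 .$$

So $\Phi_\lambda$ is nondecreasing when $\lambda\le4$. If $\lambda<4$, then $\beta_1>0$ and $\delta_j\le\delta_1$, which proves the claim. If $\lambda\ge4$ and $j\ge2$, then

$$g_j\le\Phi_4(\pi)+2(\lambda-4)=\pi^2+2(\lambda-4).$$

On the other hand, the trial function $1-2x$ at $\theta=\pi$ gives $g_1\ge\pi^2+3(\lambda-4)$.

*Step 2: without overlap, two branches share a level curve.* Suppose $\max E_r\le E\le\min E_{r+1}$. Since $\Gamma_\nu<0$, Step 1 gives $(\nu-1)|I_1|>g_j$ for every $j$. The interiors of the intervals $(\nu-1)I_1+I_j$ therefore cover $(-\nu a^2,\infty)$, which contains $E$. So $E$ has the form (10) for some multi-index $j$, with every $\theta_i\in(0,\pi)$.

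The function $F$ is bounded on the positive axis and tends to $+\infty$ along the negative axis. It therefore has no nonzero real period, and $e_l-e_{l'}$ is nonconstant for $l\ne l'$. Perturb $\theta_3,\dots,\theta_\nu$, adjusting $\theta_1$ to keep the value $E$, so that the sums $\sum_{i\ge3}e_{l_i}(\theta_i)$ are distinct for distinct $(l_3,\dots,l_\nu)$. This excludes only a null set. Freeze these coordinates and put $y=E-\sum_{i\ge3}e_{j_i}(\theta_i)$.

For $z$ in a small compact interval, define analytic functions $\theta_1(z),\theta_2(z)\in(0,\pi)$ by $e_{j_1}(\theta_1)=z$ and $e_{j_2}(\theta_2)=y-z$. At each such point, $E$ is a multiple eigenvalue. Otherwise, varying $\theta_1$ would move a single $E_l$ to both sides of $E$, contrary to our supposition.

Only finitely many multi-indices can give the value $E$. Hence one $j'\ne j$ does so for infinitely many $z$, and by analyticity for all of them. Put $\zeta(z)=e_{j_1'}(\theta_1(z))$ and $y'=E-\sum_{i\ge3}e_{j_i'}(\theta_i)$. The graph of $\zeta$ lies in the analytic set

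$$Z=\{(z,\zeta)\in\mathbb C^2:\ F(\zeta)=F(z),\ \ F(y'-\zeta)=F(y-z)\}.$$

Let $Z_0$ be a one-dimensional irreducible component containing this graph.

*Step 3: the two branches are equal.* As $|\zeta|\to\infty$, one of $\zeta$ and $y'-\zeta$ has real part at most $y'/2$. The imaginary part of its square root diverges, so $|F(\zeta)|+|F(y'-\zeta)|\to\infty$. The projection $(z,\zeta)\mapsto z$ is therefore proper on $Z_0$. By Remmert's theorem, the image of an analytic set under a proper holomorphic map is analytic [19]. This image contains an interval, so it is all of $\mathbb C$.

Take $l$ large, any $z\in I_l$, and a point $(z,\zeta)\in Z_0$. Since $F(\zeta)=F(z)\in[-1,1]$, the number $\zeta$ is an eigenvalue of a self-adjoint operator, so it is real. Far out on the negative axis, $F$ is strictly monotone. Each sufficiently large value of $F$ thus has exactly one real preimage. As $F(y-z)$ is such a value, $y'-\zeta=y-z$.

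It follows that $F(z+y'-y)=F(z)$ on $I_l$, and hence everywhere. So $y'=y$ and $\zeta=z$. The irreducible curve $Z_0$ contains a segment of the diagonal, so it is the diagonal. On the original interval this gives $j_1'=j_1$ and $j_2'=j_2$, because distinct bands have disjoint interiors. Finally, $y'=y$ gives $j_i'=j_i$ for $i\ge3$. This contradicts $j'\ne j$. ∎
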